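# Example-Level Sampling with Diversity-Aware User-Level Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much noise DP-SGD with example-level sampling (ELS) needs to protect users who hold $K$ examples each. The accountant of Charles et al. is exact for a user whose $K$ gradients coincide. We derive the exact privacy curve when the Gram matrix of a user's gradients is bounded entrywise by a nonnegative positive semidefinite matrix. Their theorem is the all-ones case. We then remove the assumption: checking a few random pairs of gradients, and retiring users who fail, gives nearly the same curve on every dataset. Asymptotically, the checks take a vanishing share of the compute, and the noise shrinks in proportion to the norm of a user's mean gradient. For orthonormal gradients this saves a factor $\sqrt K$ over ELS, and can save a factor $K^{1/4-o(1)}$ over user-level sampling with its best group size.

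## 1 Introduction

Language models are often fine-tuned on text written by individuals, and one individual usually writes many training examples. User-level differential privacy (DP) protects those examples together. When accelerator time is limited, the question is how little noise suffices for a given number of gradient evaluations.

Charles et al. [1] compare two versions of DP-SGD [2]. Example-level sampling (ELS) samples and clips single examples. User-level sampling (ULS) samples users and clips an average of several gradients from each. Their main theorem gives the exact worst-case user-level privacy curve of ELS, which is attained by a user whose gradients are all equal.

They find that ULS tends to win when a user's gradients are diverse, because the average is then short. But ULS must evaluate $k$ orthogonal gradients of one user to gain a factor $\sqrt k$, so it can afford fewer users per step. We show that ELS can obtain the gain from all $K$ gradients while inspecting them only in occasional pairs.

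**Setting.** We keep the model of [1]: Poisson sampling, Gaussian noise, addition or removal of one user, and release of all iterates. Compute is measured in gradient evaluations. Their bound is tight, so a smaller bound requires either information about the gradients or a change to the algorithm. We treat both.

**Contributions.** First, we give an exact accountant for unmodified ELS under bounds on the inner products of a user's gradients (Theorem 1). It contains the main theorem of [1].

Second, and this is our main result, we show that random checks enforce this guarantee up to a small error, with **no assumption on the data or the loss** (Theorem 2). A variant needs diversity only on average for a user to be kept (Theorem 3).

Third, we prove that the resulting noise can be polynomially smaller than what ELS or ULS requires under any valid accountant, at asymptotically equal compute (Theorem 4).

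## 2 Algorithms and Diversity-Aware User-Level Privacy Accounting

Let $H_\alpha(P,Q)=\sup_E\{P(E)-\alpha Q(E)\}$, and let $H^{\rm sym}_\alpha$ be the larger of its values for the two orders of $P,Q$. An algorithm satisfies $(\varepsilon,\delta)$ user-level DP if $H^{\rm sym}_{e^\varepsilon}\le\delta$ for its output laws on any two datasets that differ by the presence of one user. Throughout, $\varepsilon\ge0$.

Each user $u$ independently retains at most $K$ examples, padded to exactly $K$ with zero-gradient dummies. For loss $f$ and clip norm $C$, set
$$g_{u,i}(\theta)=\frac{\operatorname{clip}(\nabla f(\theta,z_{u,i}),C)}{C},\qquad G_u(\theta)_{ij}=\langle g_{u,i}(\theta),g_{u,j}(\theta)\rangle .$$
The Gram matrix $G_u(\theta)$ lies in the set $\mathcal G$ of positive semidefinite $K\times K$ matrices with diagonal entries at most $1$. An *envelope* is a matrix $\Gamma\in\mathcal G$ with nonnegative entries.

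We write $p$ for the sampling probability, $\sigma$ for the noise multiplier and $T$ for the number of steps. ELS evaluates $\lambda=Kp$ gradients per user per step in expectation. The normalizing batch size $B$ is a public constant.

**An algorithm with spot checks.** Algorithm 1 adds one step to ELS. We call it checked ELS (CELS).

> **Algorithm 1: DP-SGD-CELS**
>
> *Additional inputs:* check rate $a>0$, threshold $b\ge0$, charge functions $\psi_{ij}:[-1,1]\to\mathbb R$.
>
> Every user starts active, with a ledger equal to $0$. For $t=1,\dots,T$:
>
> 1. For each active user $u$, draw a $\operatorname{Poisson}(a)$ number of independent uniform pairs $(i,j)\in[K]^2$. For each pair, add $\psi_{ij}(G_u(\theta^{t-1})_{ij})$ to the ledger of $u$. If the ledger exceeds $b$ after these additions, retire $u$ permanently.
> 2. Include each example of each active user independently with probability $p$. Let $Y_t$ be the sum of the included $g_{u,i}(\theta^{t-1})$, plus $\mathcal N(0,\sigma^2I)$.
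> 3. Obtain $\theta^t$ by an SGD step with gradient estimate $CY_t/B$.
>
> Release $\theta^1,\dots,\theta^T$. Ledgers and retirements are not released.

Without step 1 this is ELS. A check costs at most two gradients, so the relative overhead is at most $2a/\lambda$. Let $\delta_{\rm CELS}(\varepsilon)$ be the least $\delta$ for which CELS satisfies $(\varepsilon,\delta)$ user-level DP for all dimensions, losses and datasets.

**User-level DP accountants.** Let $\xi\sim\operatorname{Bern}(p)^{\otimes K}$. For $G\in\mathcal G$, let $P_G$ be the mixture $\mathcal N(G^{1/2}\xi,\sigma^2I_K)$, so that $P_0=\mathcal N(0,\sigma^2I_K)$. Define
$$\delta_{\Gamma,\nu}(\varepsilon)=H^{\rm sym}_{e^\varepsilon}\big(P_\Gamma^{\otimes T}\times\mathcal N(\nu,1),\ P_0^{\otimes T}\times\mathcal N(0,1)\big),\qquad \delta_\Gamma=\delta_{\Gamma,0}.$$
In particular, $\delta_{0,\nu}$ is the privacy curve of a Gaussian mechanism.

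**Theorem 1.** *Let $\Gamma$ be an envelope. If $G_u(\theta)\le\Gamma$ entrywise for every possible user and every $\theta$, then ELS satisfies $(\varepsilon,\delta_\Gamma(\varepsilon))$ user-level DP. One such instance attains this bound for all $\varepsilon$.*

For $\Gamma=\mathbf 1\mathbf 1^\top$ the hypothesis always holds, and we recover Theorem 1 of [1]:
$$\delta_{\mathbf 1\mathbf 1^\top}(\varepsilon)=H^{\rm sym}_{e^\varepsilon}\big(\mathcal N(\operatorname{Binom}(K,p),\sigma^2)^{\otimes T},\ \mathcal N(0,\sigma^2)^{\otimes T}\big).$$
It follows that $\delta_\Gamma\le\delta_{\mathbf 1\mathbf 1^\top}$ for every envelope. For $\Gamma=I$,
$$\delta_I(\varepsilon)=H^{\rm sym}_{e^\varepsilon}\big(\mathcal N(\operatorname{Bern}(p),\sigma^2)^{\otimes KT},\ \mathcal N(0,\sigma^2)^{\otimes KT}\big).$$
Here the group size multiplies the number of steps and leaves the sensitivity at $1$. If $\Gamma$ is block diagonal with all-ones blocks of size $k$, then $\delta_\Gamma$ is the curve of [1] for group size $k$ and $TK/k$ steps. Existing accounting libraries therefore handle all these cases.

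The next theorem has no hypothesis on the gradients. From here on, $\Lambda=\log(1/\beta)$.

**Theorem 2 (main result).** *Let $\Gamma$ be an envelope, and run CELS with $\psi_{ij}(x)=(x-\Gamma_{ij})_+$. For any $\beta\in(0,1)$, put*
$$\kappa=\exp\Big(\frac{\sqrt{2\Lambda}}{\sigma}+\frac{3}{2\sigma^2}\Big),\qquad \nu=\frac{\kappa\lambda}{\sigma}\sqrt{\frac{2(b+\Lambda)}{a}}.$$
*Then, for all $\varepsilon\ge0$,*
$$\delta_\Gamma(\varepsilon)\ \le\ \delta_{\rm CELS}(\varepsilon)\ \le\ \delta_{\Gamma,\nu}(\varepsilon)+e^\varepsilon(1+\nu)\beta .$$
*On datasets whose users all obey the envelope, CELS and ELS have the same output law.*

Thus the assumption can be exchanged for one extra Gaussian release and a small additive term. Given $\lambda$, neither depends on $K$, $T$ or $\Gamma$. That release is $(\varepsilon_0,\beta)$-DP for $\varepsilon_0=\nu^2/2+\nu\sqrt{2\Lambda}$, so basic composition gives
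$$\delta_{\rm CELS}(\varepsilon+\varepsilon_0)\le\delta_\Gamma(\varepsilon)+\big(1+e^{\varepsilon+\varepsilon_0}(1+\nu)\big)\beta .$$

For example, let $\lambda\to0$, which means that batches are small compared with the number of users, and keep $\sigma$ bounded below. Take $b=0$, $a=\lambda^{3/2}$, and $\beta$ any fixed positive power of $\lambda$. The overhead is then at most $2\sqrt\lambda$, and $\varepsilon_0\le\lambda^{1/4-o(1)}$.

Informally, a user who violates the envelope leaks at a rate of order $\lambda^2$ per step, whereas we can afford checks at a rate close to $\lambda$. The violation is caught before it has leaked much.

## 3 Understanding ELS, ULS and CELS with Diverse Gradients

An envelope constrains every pair of gradients. Gradient diversity [1, 3] concerns only their average. For $G\in\mathcal G$, define
$$\rho(G)=\frac1{K^2}\sum_{i,j}G_{ij},\qquad \tau(G)=\frac1{K^2}\sum_{i,j}|G_{ij}| .$$
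Then $0\le\rho\le\tau\le1$, and $\rho$ is the squared norm of the user's mean normalized gradient. In the notation of [1, Section 3], the largest value of $\rho$ is $(L_{\rm ULS}/L_{\rm ELS})^2$ at group size $K$. Signed charges let CELS track this quantity.

**Theorem 3.** *Let $0<\beta\le\eta\le1/3$, $0<\gamma\le1$, $r>0$ and $\sigma^2\ge36\Lambda/(\eta\gamma)$. Run CELS with*
$$\psi_{ij}(x)=x+\gamma|x|,\qquad a=\frac{4\Lambda}{\eta^2\gamma rT},\qquad b=(1+2\eta)arT .$$

*(a) With $\nu=(1+4\eta)\lambda\sqrt{rT}/\sigma$, we have $\delta_{\rm CELS}(\varepsilon)\le\delta_{0,\nu}(\varepsilon)+e^\varepsilon(1+\nu)\beta$.*

*(b) For each user $u$, the event that $u$ is retired and also $\frac1T\sum_{t=1}^T(\rho+\gamma\tau)(G_u(\theta^{t-1}))\le r$ has probability at most $\beta$.*

**Comparisons under fixed compute budgets.** Following [1], we compare the standard deviation of the noise in the gradient estimate. In units of $C/B$, it equals $\sigma$ for ELS and CELS.

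At the same compute, ULS with group size $k\le K$ samples users with probability $q=\lambda/k$ and divides by $B/k$. If each user's normalized gradients are orthonormal, its clip norm can be lowered to $C/\sqrt k$. Its noise in the same units is then $\sqrt k\,\sigma_{\rm ULS}$.

Call a user *$(\rho_0,\tau_0)$-diverse* if $\rho(G_u(\theta))\le\rho_0$ and $\tau(G_u(\theta))\le\tau_0$ for all $\theta$, where $0<\rho_0\le\tau_0\le1$. Orthonormal gradients have $\rho_0=\tau_0=1/K$.

**Theorem 4.** *Fix $\varepsilon\ge0$ and $\delta\in(0,1)$. Define $\mu$ by $\delta_{0,\mu}(\varepsilon)=\delta$, and let $\sigma_\star=\lambda\sqrt T/\mu$. Consider any sequence of parameters with*
$$\lambda\le1,\qquad n:=\lambda^2T\rho_0^2/\tau_0\to\infty .$$
*Require each algorithm to satisfy $(\varepsilon,\delta)$ user-level DP for all losses and datasets.*

*(a) CELS can use $\sigma=(1+o(1))\sigma_\star\sqrt{\rho_0}$, with relative overhead at most $8n^{-1/5}$. Each $(\rho_0,\tau_0)$-diverse user is then retired with probability at most $\exp(-n^{1/5})$.*

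*(b) This noise is optimal: any rule that retires each such user with probability $o(1)$ needs $\sigma\ge(1-o(1))\sigma_\star\sqrt{\rho_0}$.*

*(c) ELS needs $\sigma\ge(1-o(1))\sigma_\star$.*

*(d) If $\rho_0=\tau_0=1/K$, then ULS with any group size $k\le K$ needs*
$$\sqrt k\,\sigma_{\rm ULS}\ge(1-o(1))\frac{\sqrt{\sigma_\star}}{2(\log T)^{1/4}} .$$

For orthonormal gradients with $T=K^2$ and $\lambda=(\log K)/\sqrt K$, the comparison is as follows.

| Algorithm | Noise, in units of $C/B$ |
|---|---|
| ELS, any valid accountant | $\Omega(\sqrt K\log K)$ |
| ULS, any group size and valid accountant | $\Omega((K\log K)^{1/4})$ |
| CELS | $\Theta(\log K)$ |

With $N$ users and $B=\lambda N$, the noise in (a) has standard deviation $(1+o(1))C\sqrt{\rho_0T}/(\mu N)$. This matches full-batch gradient descent with per-user clip norm $C\sqrt{\rho_0}$, which evaluates all $NK$ gradients at every step.

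## 4 Related Work

### 4.1 Comparison to Existing Group Accountants

The mixture-of-Gaussians accountant of [1] also appears in a note of Ganesh [4], and builds on Choquette-Choo et al. [5]. Schuchardt et al. [6] extend it to simultaneous insertions and removals. These Gaussian bounds use only norm constraints and are attained by collinear gradients. Chua et al. [7] compare ELS and ULS empirically.

Samplers with a fixed participation count can improve on Poisson sampling [8]. They do not close the gap in Theorem 4. The proofs of (c) and (d) apply unchanged to random allocation, where the participation count is constant.

Gains of order $\sqrt K$ are familiar in user-level optimization when users' mean gradients concentrate [9, 10]. Like ULS, those methods average many gradients of each participating user.

### 4.2 Individual Privacy Accounting

Keeping a ledger for each individual, and dropping those who exhaust it, is due to Feldman and Zrnic [11]. Fully adaptive Gaussian composition was developed in [12, 13], and Tran et al. [14] give an approximate individual filter for subsampled Gaussians. The individual filters of [11, 12, 14] read each individual's gradient at every step. Yu et al. [15] reduce this cost with occasionally refreshed gradient norms.

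Thudi et al. [16] prove per-instance bounds, and Triastcyn and Faltings [17] estimate privacy costs by sampling for a distribution-dependent notion of privacy. Our checks estimate inner products within a user, and our guarantee is worst-case DP.

### 4.3 Gaussian Comparison

Lemma 2 uses the interpolation behind Kahane's convexity inequality [18]. For a single step, Theorem 1 is an application of that inequality. Absorbing a covariance excess into an independent scalar Gaussian is a standard device in multiplicative chaos. Controlling posterior participation probabilities is also central to [5]. We combine these ideas so that both the added Gaussian variance and the error are proportional to a quantity that pair checks can estimate.

## 5 Discussion

The worst case for ELS is one that the algorithm can detect cheaply. Once it does so, gradient diversity lowers the noise without concentrating the batch on a few users.

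**Limitations.** We compare noise levels, and give neither experiments nor bounds on the final loss. Retiring non-diverse users can bias training, and CELS must store a ledger for each user. For a general envelope, $\delta_\Gamma$ involves a $K$-dimensional mixture. Theorems 1–3 are non-asymptotic, but the constants in Theorem 3 are large, and Theorem 4 holds $(\varepsilon,\delta)$ fixed. Our privacy guarantees do not cover shuffled batches.

## Appendix A: Tight Accounting for DP-SGD-CELS

**Notation.** Let $Z$ be standard normal, and let $R=\exp(Z/\sigma-1/(2\sigma^2))$. For $G\in\mathcal G$, let
$$\ell_G=\mathbb E_\xi\exp\Big(\langle\xi,X\rangle-\frac{\xi^\top G\xi}{2\sigma^2}\Big),\qquad X\sim\mathcal N(0,G/\sigma^2).$$
For any vectors $g_i$ with Gram matrix $G$, the likelihood ratio of $\mathcal N(\sum_i\xi_ig_i,\sigma^2I)$ to $\mathcal N(0,\sigma^2I)$ is distributed as $\ell_G$ under the latter measure. In particular, $\mathbb E\ell_G=1$.

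Let $m^G=\mathbb E[\xi\mid Y]$, where $Y\sim P_G$ is generated from $\xi$. Its entries are the posterior inclusion probabilities.

We use Ville's inequality: a nonnegative supermartingale started at $1$ ever exceeds $1/\beta$ with probability at most $\beta$.

### A.1 One step

**Lemma 1.** *For every $G\in\mathcal G$, every $i$, and every convex $F:(0,\infty)\to[0,\infty)$,*
$$\mathbb E F(m_i^G/p)\le\mathbb E F(R).$$

*Proof.* Let $P^1$ and $P^0$ be the laws of $Y$ with $\xi_i$ set to $1$ and to $0$. Then $P_G=pP^1+(1-p)P^0$, and Bayes' rule gives $m_i^G/p=dP^1/dP_G$.

The functional $D_F(P,Q)=\mathbb E_QF(dP/dQ)$ is jointly convex and does not increase under post-processing. Since $\|G^{1/2}e_i\|\le1$ and the other coordinates of $\xi$ are independent of $\xi_i$, the pair $(P^1,P^0)$ is a post-processing of $(\mathcal N(1,\sigma^2),\mathcal N(0,\sigma^2))$. Hence
$$D_F(P^1,P_G)\le pF(1)+(1-p)\,\mathbb EF(R).$$
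Jensen's inequality gives $F(1)\le\mathbb EF(R)$. ∎

Fix $\alpha>0$. For $x,w>0$, define the smoothed hockey-stick function
$$W(x,w)=\mathbb E\big(xe^{\sqrt wZ-w/2}-\alpha\big)_+ .$$
Jensen's inequality gives $W(x,w)\ge(x-\alpha)_+$. With $\Phi$ the normal distribution function, differentiation gives $W_x=\Phi\big((\log(x/\alpha)+w/2)/\sqrt w\big)$ and
$$W_w=\tfrac12x^2W_{xx},\qquad 0\le x^2W_{xx}\le\frac{x}{\sqrt{2\pi w}} .\tag{1}$$

**Lemma 2.** *Let $G,\Gamma\in\mathcal G$ and $v,\omega\ge0$. Suppose that for every $G'\in\mathcal G$, the vector $m=m^{G'}$ satisfies*
$$\mathbb E\big(m^\top(G-\Gamma)m/\sigma^2-v\big)_+\le\omega .$$
*Then for all $x,w>0$,*
$$\mathbb EW(x\ell_G,w)\le\mathbb EW(x\ell_\Gamma,w+v)+\frac{x\omega}{5\sqrt w}.$$

*Proof.* Put $D=G-\Gamma$. For $s\in[0,1]$, let $G_s=\Gamma+sD\in\mathcal G$ and $w_s=w+(1-s)v$. Let $X_s=\sqrt sX+\sqrt{1-s}X'$, where $X\sim\mathcal N(0,G/\sigma^2)$ and $X'\sim\mathcal N(0,\Gamma/\sigma^2)$ are independent. Define
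$$F(y,s)=\mathbb E_\xi\exp\Big(\langle\xi,y\rangle-\frac{\xi^\top G_s\xi}{2\sigma^2}\Big),\qquad \mathcal L=\partial_s+\frac1{2\sigma^2}\sum_{i,j}D_{ij}\partial_{y_i}\partial_{y_j}.$$
Each exponential in $F$ is annihilated by $\mathcal L$, so $\mathcal LF=0$.

Let $\Psi(y,s)=W(xF(y,s),w_s)$. Gaussian integration by parts gives
$$\frac{d}{ds}\mathbb E\Psi(X_s,s)=\mathbb E(\mathcal L\Psi)(X_s,s).$$
This is justified because $0\le W_x\le1$ and (1) bound all the derivatives involved by a constant times $F$.

By the chain rule, $\mathcal LF=0$ and (1), with $m=\nabla_yF/F$,
$$\mathcal L\Psi=\tfrac12(xF)^2W_{xx}(xF,w_s)\Big(\frac{m^\top Dm}{\sigma^2}-v\Big)\le\frac{xF}{2\sqrt{2\pi w}}\Big(\frac{m^\top Dm}{\sigma^2}-v\Big)_+ .$$
For fixed $s$, represent $X_s$ as $G_s^{1/2}Y/\sigma^2$ with $Y\sim P_0$. Then $F=dP_{G_s}/dP_0$, and $m$ is the posterior mean of $\xi$ at $Y$. The factor $F$ changes the measure to $P_{G_s}$, so the right side has expectation at most $x\omega/(2\sqrt{2\pi w})$. Integrate over $s$ and use $2\sqrt{2\pi}>5$. ∎

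### A.2 Adaptive composition

Write $\bar\psi(G)=K^{-2}\sum_{i,j}\psi_{ij}(G_{ij})$ for the mean charge of one check.

**Lemma 3.** *Let $\Gamma\in\mathcal G$. Suppose $\bar\psi\ge0$ on $\mathcal G$ and $\bar\psi(0)=0$. Suppose there are constants $V,h,c>0$ and $\zeta\ge0$ such that, for all $G,G'\in\mathcal G$ and $m=m^{G'}$,*
$$\mathbb E\big(m^\top(G-\Gamma)m/\sigma^2-V\bar\psi(G)\big)_+\le\zeta V\bar\psi(G),\tag{2}$$
$$K^{-2}\sum_{i,j}\big(1-e^{-h\psi_{ij}(G_{ij})}\big)\ge c\,\bar\psi(G).\tag{3}$$
*Let $S=(hb+\Lambda)/(ac)$, $\eta>0$ and $\nu\ge\sqrt{(1+\eta)VS}$. Then*
$$\delta_{\rm CELS}(\varepsilon)\le\delta_{\Gamma,\nu}(\varepsilon)+e^\varepsilon\Big(\beta+\frac{\zeta\nu}{5\sqrt\eta}\Big).$$

*Proof.* **Reduction to one user.** Let $u$ be the differing user. Condition on all retained examples, and on the sampling and check randomness of every other user. By joint convexity of $H_\alpha$, it suffices to treat each such conditioning.

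The other users' ledgers and contributions are now fixed functions of the earlier outputs. These functions are the same for both datasets, so they can be subtracted from $Y_t$.

Draw the check indices of $u$ at every step, even if $u$ is absent or retired, and add them to the transcript just before $Y_t$. This can only increase $H_\alpha$. Let $P$ and $Q$ be the transcript laws with and without $u$.

Let $G_t=G_u(\theta^{t-1})$, and let $A_t$ be the ledger after the checks of step $t$, continued past retirement. Let $\hat G_t=G_t$ if $u$ is active after those checks, and $\hat G_t=0$ otherwise. The examples of $u$ are fixed, so under either law these are the same functions of the transcript preceding $Y_t$.

**The ledger bounds the total mean charge.** The Poisson moment generating function and (3) give
$$\mathbb E\big[e^{-h(A_t-A_{t-1})}\mid\text{steps before }t\big]\le e^{-ac\bar\psi(G_t)}.$$
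Hence $\exp\big(ac\sum_{t'\le t}\bar\psi(G_{t'})-hA_t\big)$ is a supermartingale. With $P$-probability at least $1-\beta$,
$$ac\sum_{t'\le t}\bar\psi(G_{t'})\le hA_t+\Lambda\quad\text{for all }t.$$
At the last step whose checks leave $u$ active, $A_t\le b$. Therefore $S_t:=\sum_{t'\le t}\bar\psi(\hat G_{t'})$ satisfies $P(S_T>S)\le\beta$.

For the analysis, modify the run by also retiring $u$ just before any contribution that would make $S_t>S$. The new law $P'$ is within total variation distance $\beta$ of $P$, and $Q$ is unchanged. From now on, $\hat G_t$ and $S_t$ refer to the modified run, so $S_T\le S$ always.

**A potential function.** Let $L_t$ be the likelihood ratio of $P'$ to $Q$ through step $t$. The check indices contribute a factor $1$. Under $Q$, given everything preceding $Y_t$, the ratio $L_t/L_{t-1}$ is distributed as $\ell_{\hat G_t}$. Set
$$w_t=\eta VS+V(S-S_t),\qquad U_t(x,w)=\mathbb EW\Big(x\prod_{j=t+1}^T\ell_\Gamma^{(j)},\,w\Big),$$
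where the $\ell_\Gamma^{(j)}$ are independent copies of $\ell_\Gamma$. Note that $w_t\ge\eta VS$, and that $w_t$ is determined before $Y_t$.

Condition on the transcript preceding $Y_t$ and on the product in $U_t$, which has mean $1$. By (2), Lemma 2 applies with $v=V\bar\psi(\hat G_t)=w_{t-1}-w_t$ and $\omega=\zeta v$. Taking expectations,
$$\mathbb E_QU_t(L_t,w_t)\le\mathbb E_QU_{t-1}(L_{t-1},w_{t-1})+\frac{\zeta V\,\mathbb E_Q[L_{t-1}\bar\psi(\hat G_t)]}{5\sqrt{\eta VS}} .$$
The expectations in the numerator sum to $\mathbb E_{P'}S_T\le S$. Since $(L_T-\alpha)_+\le U_T(L_T,w_T)$, summing over $t$ gives
$$H_\alpha(P,Q)\le\beta+\mathbb E_Q(L_T-\alpha)_+\le\beta+U_0(1,w_0)+\frac{\zeta\nu}{5\sqrt\eta}.$$
Now $w_0\le\nu^2$ and $W$ increases in $w$, so
$$U_0(1,w_0)\le U_0(1,\nu^2)=H_\alpha\big(P_\Gamma^{\otimes T}\times\mathcal N(\nu,1),\ P_0^{\otimes T}\times\mathcal N(0,1)\big).$$

These bounds hold for every $\alpha>0$. Taking $\alpha=e^\varepsilon$ gives one direction. For the other, take $\alpha=e^{-\varepsilon}$ and apply to both pairs the identity
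$$H_{e^\varepsilon}(Q,P)=e^\varepsilon H_{e^{-\varepsilon}}(P,Q)+1-e^\varepsilon .$$
This multiplies the additive error by $e^\varepsilon$. ∎

### A.3 Proofs of Theorems 2 and 1

*Proof of Theorem 2.* Abbreviate $\psi_{ij}=(G_{ij}-\Gamma_{ij})_+$. These numbers are symmetric in $i,j$, lie in $[0,1]$, and vanish when $G=0$. Since $1-e^{-x}\ge(1-e^{-1})x$ on $[0,1]$, condition (3) holds with $h=1$ and $c=5/8$.

For (2), put $R_i=m_i/p\ge0$ and $V=\kappa^2\lambda^2/\sigma^2$. Using $R_iR_j\le(R_i^2+R_j^2)/2$,
$$\frac{m^\top(G-\Gamma)m}{\sigma^2}-V\bar\psi(G)\le\frac V{K^2}\sum_{i,j}\psi_{ij}\Big(\frac{R_i^2}{\kappa^2}-1\Big).$$
Lemma 1 and exponential tilting of $Z$ give
$$\mathbb E\Big(\frac{R_i^2}{\kappa^2}-1\Big)_+\le\frac{\mathbb E[R^2\mathbf 1_{R>\kappa}]}{\kappa^2}=\frac{e^{1/\sigma^2}}{\kappa^2}\Pr\big[Z>\sqrt{2\Lambda}\big]\le\beta .$$
So (2) holds with $\zeta=\beta$. With $\eta=1/4$ we have $(1+\eta)VS=2V(b+\Lambda)/a=\nu^2$, and Lemma 3 gives the upper bound.

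A user who obeys the envelope is never charged, which proves the last claim of the theorem.

For the lower bound, work in dimension $K$. Give the differing user the losses $f(\theta,z_i)=C\langle\theta,\Gamma^{1/2}e_i\rangle$, and give everyone else zero loss. Nothing is clipped or charged. The iterates are in bijection with $(Y_t)_{t\le T}$, whose two laws are $P_\Gamma^{\otimes T}$ and $P_0^{\otimes T}$. ∎

*Proof of Theorem 1.* Under the hypothesis, ELS has the output law of the CELS in Theorem 2 for every $a$. Let $a\to\infty$, so that $\nu\to0$. Then $\delta_{\Gamma,\nu}(\varepsilon)\to\delta_\Gamma(\varepsilon)$, because $\mathcal N(\nu,1)\to\mathcal N(0,1)$ in total variation. Now let $\beta\to0$. The linear instance above shows tightness. ∎

## Appendix B: Proof of Theorem 3

We apply Lemma 3 with $\Gamma=0$. Here $\bar\psi=\rho+\gamma\tau\ge\gamma\tau\ge0$.

**Condition (2).** Put $\Delta_i=m_i/p-1$ and $V=(1+\eta)\lambda^2/\sigma^2$. Since $G$ is symmetric and positive semidefinite,
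$$\frac{m^\top Gm}{p^2}\le(1+\eta)\mathbf 1^\top G\mathbf 1+(1+\eta^{-1})\Delta^\top G\Delta,\qquad \Delta^\top G\Delta\le\sum_{i,j}|G_{ij}|\Delta_i^2 .$$
Therefore
$$\frac{m^\top Gm}{\sigma^2}-V\bar\psi(G)\le\frac{V\gamma}{K^2}\sum_{i,j}|G_{ij}|\Big(\frac{\Delta_i^2}{\eta\gamma}-1\Big).$$
Let $y=\sqrt{\eta\gamma}\le1$. By Lemma 1, condition (2) holds with $\zeta=\mathbb E\big((R-1)^2/y^2-1\big)_+$.

To bound $\zeta$, note that $\Lambda\ge1$, $\sigma y\ge6\sqrt\Lambda$ and $z:=\sigma^{-2}\le1/36$. We have
$$\mathbb E(R-1)^4=e^{6z}-4e^{3z}+6e^z-3\le25z^2,$$
because the middle expression and its derivative vanish at $0$, and its second derivative is at most $42e^{1/6}<50$.

If $|R-1|>y$, then $|\log R|>y\log2$, and hence
$$|Z|>\sigma y\log2-\frac1{2\sigma}\ge4\sqrt\Lambda .$$
This event has probability at most $\beta^8$. Cauchy–Schwarz now gives $\zeta\le(5z/y^2)\beta^4\le\beta^4$.

**Condition (3).** Let $h=\eta\gamma/4$. The charges $\psi_{ij}=G_{ij}+\gamma|G_{ij}|$ satisfy $|h\psi_{ij}|\le1$ and
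$$K^{-2}\sum_{i,j}h^2\psi_{ij}^2\le4h^2\tau(G)\le\eta h\bar\psi(G).$$
Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$K^{-2}\sum_{i,j}\big(e^{\pm h\psi_{ij}}-1\big)\le(\pm1+\eta)h\bar\psi(G).\tag{4}$$
The minus sign gives (3) with $c=(1-\eta)h$.

**Part (a).** Our parameters satisfy $\Lambda/h=\eta arT$, so $S=(1+3\eta)rT/(1-\eta)$. For $\eta\le1/3$,
$$(1+4\eta)^2(1-\eta)-(1+\eta)^2(1+3\eta)=2\eta+\eta^2-19\eta^3\ge0 .$$
Hence $(1+\eta)VS\le\nu^2$. Also $\zeta/\sqrt\eta\le\beta$, because $\beta\le\eta$. Lemma 3 gives (a).

**Part (b).** Use the notation of Lemma 3. By the plus sign in (4), the process $\exp\big(hA_t-(1+\eta)ha\sum_{t'\le t}\bar\psi(G_{t'})\big)$ is a supermartingale. So with probability at least $1-\beta$,
$$A_t\le(1+\eta)a\sum_{t'\le t}\bar\psi(G_{t'})+\eta arT\quad\text{for all }t.$$
On this event, $\sum_{t\le T}\bar\psi(G_t)\le rT$ implies $A_t\le b$ for all $t$, so $u$ is not retired. ∎

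## Appendix C: Comparing the Noise of ELS, ULS and CELS

*Proof of Theorem 4.* **Part (a).** For large $n$, apply Theorem 3 with
$$\eta=n^{-1/5},\qquad\beta=\exp(-n^{1/5}),\qquad\gamma=\eta\rho_0/\tau_0,\qquad r=(1+\eta)\rho_0 .$$
The map $\nu\mapsto\delta_{0,\nu}(\varepsilon)$ is continuous and strictly increasing. Define $\mu'<\mu$ by $\delta_{0,\mu'}(\varepsilon)=\delta-e^\varepsilon(1+\mu)\beta$, so that $\mu'\to\mu$. Take
$$\sigma=(1+4\eta)\lambda\sqrt{rT}/\mu'=(1+o(1))\sigma_\star\sqrt{\rho_0}.$$
Eventually $\sigma^2\eta\gamma\ge n^{3/5}/\mu^2\ge36\Lambda$, so Theorem 3(a) gives $(\varepsilon,\delta)$ user-level DP.

A diverse user has $\rho+\gamma\tau\le r$ at every step, and is therefore retired with probability at most $\beta$. The overhead satisfies
$$\frac{2a}\lambda\le\frac{8\Lambda\lambda}{\eta^3n}\le8n^{-1/5}.$$

**A test for the lower bounds.** Suppose a statistic of the output has law $\mathcal N(0,T\sigma^2)$ without a user and $\mathcal N(xJ,T\sigma^2)$ with that user. Here $x>0$, and $J$ is a count with $J/\mathbb EJ\to1$ in probability. We claim that $(\varepsilon,\delta)$-DP forces
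$$\sigma\ge(1-o(1))\frac{x\,\mathbb EJ}{\mu\sqrt T}.\tag{5}$$
Otherwise, along a subsequence, $xJ/(\sigma\sqrt T)\ge\mu_1$ with probability $1-o(1)$ for some fixed $\mu_1>\mu$. The optimal threshold test between $\mathcal N(\mu_1,1)$ and $\mathcal N(0,1)$ then shows
$$H_{e^\varepsilon}\ge\delta_{0,\mu_1}(\varepsilon)-o(1)>\delta,$$
a contradiction. The argument also tolerates an $o(1)$ change of either law in total variation. In the instances below, all other users have zero loss.

**Parts (b) and (c).** Give the user constant normalized gradients with $\langle g_i,e\rangle=x$ for all $i$, where $e$ is a unit vector. Use the statistic $\sum_t\langle Y_t,e\rangle$. Without retirement, $J\sim\operatorname{Binom}(KT,p)$, whose mean is $\lambda T\ge n\to\infty$.

Taking $g_i=e$ in (5) proves (c). Taking $g_i=\sqrt{\rho_0}\,e$ gives a diverse user, whose retirement changes the law by $o(1)$. This proves (b). When $\rho_0=1/K$, orthonormal gradients give the same bound, with $e$ along their sum.

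**Part (d).** Take a user whose clipped and normalized user gradient is always $e$. The ULS outputs along $e$ are independent with law $\mathcal N(\operatorname{Bern}(q),\sigma_{\rm ULS}^2)$. Since $qT\ge\lambda T/K\ge n\to\infty$, inequality (5) gives
$$k\,\sigma_{\rm ULS}\ge(1-o(1))\sigma_\star .$$

We also claim that eventually $\sigma_{\rm ULS}\ge1/(4\sqrt{\log T})$. If not, consider the event that some output exceeds $1/2$. Without the user, its probability is at most $Te^{-1/(8\sigma_{\rm ULS}^2)}\le1/T$. With the user, who participates at least once with probability $1-o(1)$, its probability tends to $1$. This contradicts $\delta<1$.

Multiplying the two bounds gives $k\,\sigma_{\rm ULS}^2\ge(1-o(1))\sigma_\star/(4\sqrt{\log T})$, which is (d). ∎
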